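# The optimal rate for relevant hypotheses in functional linear regression under simultaneous diagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately the squared $L^2$-norm of the slope in scalar-on-function regression can be estimated and tested under the assumptions of Dette and Tang. These include a source condition on the slope and a simultaneous diagonalization of the covariance and a Sobolev penalty, with eigenvalues of order $k^{2D}$ and eigenfunctions of size $O(k^a)$. We find all pairs $(a,D)$ that can occur, and show that for each of them the best rate that can be guaranteed is $r_n=n^{-1/2+(2a+1)/(8D)}$. Given any $\delta_n=o(r_n)$, we construct a Gaussian predictor for which an increase of the squared norm by $\delta_n$ can go undetected near every non-zero slope. Up to an arbitrarily slowly growing factor, the norm and every non-zero smooth linear functional are then as hard to estimate as the whole slope. A predictor with the same exponents whose covariance commutes with the penalty allows the rate $n^{-1/2}$. Finally, if the errors have a positive spectral density and the regularization parameter is slightly smaller than $n^{-1/2}$, the self-normalized test is asymptotically pivotal. With Gaussian white noise errors it is then rate optimal, up to an arbitrarily slowly growing factor, for each predictor covered by the assumptions.

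## 1 Introduction

The regression of a scalar on a curve is one of the basic tools of functional data analysis (see the monographs of Ramsay and Silverman, 2005, and Hsing and Eubank, 2015). It is described by the model

$$Y_i=\int_0^1X_i(s)\,\beta_0(s)\,ds+\varepsilon_i,\qquad i\in\mathbb Z,\tag{1.1}$$

where $\{(X_i,\varepsilon_i)\}$ is a centred stationary time series. Yuan and Cai (2010) and Cai and Yuan (2012) estimated the slope $\beta_0$ by penalized least squares in a reproducing kernel Hilbert space (RKHS). An attraction of this method is that the smoothness of $\beta_0$ need not be expressed through the principal components of the predictor. Shang and Cheng (2015) developed inference for it. They describe the predictor by two exponents $a$ and $D$, which govern a basis that diagonalizes both the covariance and the penalty.

In this framework Dette and Tang (2024), abbreviated DT below, proposed a self-normalized test for the relevant hypotheses

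$$H_0:\int_0^1\beta_0^2(s)\,ds\le\Delta\qquad\text{versus}\qquad H_1:\int_0^1\beta_0^2(s)\,ds>\Delta,\tag{1.2}$$

where $\Delta>0$. Their construction builds on Dette et al. (2020). All our references to statements in DT concern the arXiv version. The limit theory there works on the scale $n^{-1/2}\lambda^{-(2a+1)/(2D)}$, where $\lambda$ is the regularization parameter. Under their conditions this scale is of larger order than $n^{-1/2+(2a+1)/(4D+2a+1)}$.

One might expect that this can be improved all the way to $n^{-1/2}$. The leading error of a plug-in estimator is $2\int\beta_0(\hat\beta-\beta_0)$, and integration against a smooth function should average out the oscillations of $\hat\beta$. If the covariance commutes with the penalty, this is indeed what happens for every slope allowed by DT.

We show that in general there is no such averaging, and that the best rate implied by the assumptions of DT is

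$$r_n=n^{-1/2+(2a+1)/(8D)}.\tag{1.3}$$

In Section 2 we characterize the possible pairs $(a,D)$. For each pair and each $\delta_n=o(r_n)$ we construct a Gaussian predictor under which the separation $\delta_n$ is unattainable near every non-zero slope. This construction is our main result. It also shows that tests which keep their level over the whole null hypothesis, with no bound on the roughness of the slope, have no guaranteed rate at all.

In Section 3 we prove that the penalized estimator attains (1.3). We also give a non-degenerate limit theory for the test of DT, which is needed because the limiting variance in their normalization always vanishes (Remark 3.1). Section 4 contains examples, and all proofs are in the appendix. For orientation, take the cubic spline penalty and the exponents $a=1$, $D=3$ of Brownian motion. Then the scale of DT exceeds $n^{-3/10}$, while $r_n=n^{-3/8}$.

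The work closest to our upper bounds is that of Kutta et al. (2022). They obtained pivotal tests at the rate $n^{-1/2}$ when the slope lies in the range of a sufficiently high power of the covariance operator. Lower bounds for quadratic functionals are available in diagonal inverse problems (Butucea and Méziani, 2011; Kroll, 2019). For linear functionals in model (1.1) they are available when the covariance is aligned with the smoothness scale, exactly or through a link condition (Cai and Hall, 2006; Johannes and Schenk, 2009). Without alignment, optimal rates are known for prediction and for the RKHS norm (Cai and Yuan, 2012; Gupta et al., 2024), and for the $L^2$-loss under a two-sided operator comparison (arXiv:2612.20763). In these results the loss is diagonal in the joint eigenbasis, or equivalent to a diagonal loss. Our bound comes from the fact that the joint eigenfunctions need not be orthogonal in $L^2$. We are not aware of an earlier lower bound of this kind.

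## 2 Scalar-on-function linear regression

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,1])$, and $\|\cdot\|_\infty$ for the sup-norm. The letters $c$ and $C$ denote positive constants whose values may change. The law of $(X_i,Y_i)_{i\le n}$ under the slope $\beta$ is $P_\beta^n$.

### 2.1 The reproducing kernel Hilbert space framework

Fix an integer $m\ge1$ and let $\mathcal H$ be the Sobolev space of order $m$ on $[0,1]$. Let $\Gamma$ be the covariance operator of $X_0$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Put

$$V(\beta,\beta')=\langle\Gamma\beta,\beta'\rangle,\qquad J(\beta,\beta')=\langle\beta^{(m)},\beta'^{(m)}\rangle,$$

and abbreviate $V(\beta)=V(\beta,\beta)$ and $J(\beta)=J(\beta,\beta)$.

**Assumption 1.** $\Gamma$ has a continuous kernel and is injective on $L^2$.

**Assumption 2** (Simultaneous diagonalization)**.** There are constants $a\ge0$ and $D>a+1/2$, and functions $\varphi_k\in\mathcal H$, such that

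$$\|\varphi_k\|_\infty\le Ck^a,\qquad V(\varphi_k,\varphi_{k'})=\delta_{kk'},\qquad J(\varphi_k,\varphi_{k'})=\rho_k\delta_{kk'}.$$

Here $\rho_1=\dots=\rho_m=0$, and $\rho_k\asymp k^{2D}$ for $k>m$. Each $\beta\in\mathcal H$ equals $\sum_kV(\beta,\varphi_k)\varphi_k$ in the norm $(V+J)^{1/2}$.

The $m$ zero eigenvalues belong to the polynomials annihilated by $J$. Under Assumption 1 the norm $(V+J)^{1/2}$ is equivalent to the Sobolev norm (Yuan and Cai, 2010, Proposition 2). The expansion therefore also converges uniformly.

**Assumption 3.** There is a constant $c_0$ with $E\langle X_0,\beta\rangle^4\le c_0V(\beta)^2$ for all $\beta\in\mathcal H$.

**Assumption 4.** The variables $X_i=G(\xi_i,\xi_{i-1},\dots)$ and $\varepsilon_i=G'(\xi'_i,\xi'_{i-1},\dots)$ are centred and square integrable, where $\{\xi_i\}$ and $\{\xi_i'\}$ are independent i.i.d. sequences. Let $X_{i,\ell}$ and $\varepsilon_{i,\ell}$ arise by replacing the innovations with index at most $i-\ell$ by independent copies, drawn anew for each $i$. Then

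$$\vartheta_\ell=(E\|X_0-X_{0,\ell}\|^2)^{1/2}+(E|\varepsilon_0-\varepsilon_{0,\ell}|^2)^{1/2}$$

is summable over $\ell$.

For $\theta\ge1$ we define the Hilbert space

$$\mathcal H_\theta=\Big\{\beta\in\mathcal H:\ \|\beta\|_{(\theta)}^2=\sum_k(1+\rho_k)^\theta V(\beta,\varphi_k)^2<\infty\Big\}$$

and the rate $r_{n,\theta}=n^{-1/2+(2a+1)/(4\theta D)}$. Thus $\mathcal H_1=\mathcal H$ and $r_{n,2}=r_n$. Bounded subsets of $\mathcal H_\theta$ are relatively compact in $L^2$.

**Remark 2.1.** Assumptions 1 and 2 are A1 and A2 of DT, and $\beta_0\in\mathcal H_2$ is their source condition A3.3. Assumption 3 is their A3.2. Assumption 4 is the approximability condition of Hörmann and Kokoszka (2010) and follows from their A5.

By a *Gaussian model* we mean (1.1) with i.i.d. centred Gaussian predictors and independent i.i.d. $N(0,1)$ errors. A Gaussian model satisfying Assumptions 1 and 2, with $\beta_0\in\mathcal H_2$, meets all the conditions that DT place on the data. Their A3.1 follows from Fernique's theorem, and A3.4 from Remark 3.1 below.

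### 2.2 A least favourable predictor

We call $(a,D)$ *admissible* if

$$D>m+1/2\qquad\text{and}\qquad D-m\le a<D-1/2.\tag{2.1}$$

The following result is proved in Section A.1.

**Theorem 2.1.** *Under Assumptions 1 and 2, the pair $(a,D)$ is admissible and $\gamma_k\ge ck^{2m-2D}$. In particular, $a>1/2$.*

Conversely, every admissible pair occurs, and it occurs for a predictor with an extreme property. Suppose that $h$ is a combination of the $\varphi_k$ with $2^l\le k<2^{l+1}$, and that $V(h)\le1$. By the Cauchy–Schwarz inequality, $\|h\|_\infty\le C2^{(a+1/2)l}$. The next theorem provides one such sequence $h_l$ for which this bound is nearly attained by the integral against every non-zero smooth function.

Fix a set $\mathcal G\supset\mathcal H$ that is a countable union of compact subsets of $L^2$. For example, $\mathcal G$ may consist of all Hölder continuous functions and all functions of bounded variation.

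**Theorem 2.2.** *Let $(a,D)$ be admissible and let $0<\eta_l\to0$. There is a centred Gaussian predictor with the following properties.*

*(i) Assumptions 1 and 2 hold, with $\rho_k=k^{2D}$ for $k>m$, and $\gamma_k\asymp k^{2m-2D}$.*

*(ii) There are functions $h_l\in\operatorname{span}\{\varphi_k:2^l\le k<2^{l+1}\}$ with $V(h_l)\le1$ such that, for every $g\in\mathcal G\setminus\{0\}$,*

$$|\langle g,h_l\rangle|\ge\eta_l\,2^{(a+1/2)l}\qquad\text{for all sufficiently large }l.\tag{2.2}$$

The proof is given in Section A.2.

**Remark 2.2.** The construction imitates a loss of identifiability. If each curve is centred by its average over a baseline interval, then $\Gamma$ annihilates the indicator of that interval. This component of the slope is then determined only through the penalty (see Scheipl and Greven, 2016, for this phenomenon). We build infinitely many such nearly invisible directions. Each persists over finitely many frequency bands, so that $\Gamma$ remains injective.

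Two classical devices enter the proof. Haar matrices spread a large function over many basis elements, as in Olevskii (1975). The overcomplete sequences of Klee (1958) allow us to treat all $g$ at once. For $\eta_l=1/l$, (2.2) implies that the range of $\Gamma^{1/2}$ meets $\mathcal G$ only in zero. The existence of dense operator ranges with trivial intersection goes back to von Neumann (see Fillmore and Williams, 1971). What matters here is the sharp growth in (2.2) under Assumption 2.

### 2.3 Lower bounds

The next two theorems are proved in Section A.3.

**Theorem 2.3.** *Let $(a,D)$ be admissible, $\theta\ge1$ and $0<\delta_n=o(r_{n,\theta})$. There is a Gaussian model satisfying Theorem 2.2(i) in which the following statements hold.*

*(i) For every $\beta_0\in\mathcal H_\theta\setminus\{0\}$ there are $\beta_n\to\beta_0$ in $\mathcal H_\theta$ such that $\|\beta_n\|^2\ge\|\beta_0\|^2+\delta_n$ for large $n$, and*

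$$\|P^n_{\beta_n}-P^n_{\beta_0}\|_{\rm TV}\to0.$$

*Thus, for $\Delta=\|\beta_0\|^2$, no test of (1.2) with asymptotic level $\alpha$ at $\beta_0$ has asymptotic power above $\alpha$ at $\beta_n$.*

*(ii) Let $\Phi(\beta)=\|\beta\|^2$, or let $\Phi(\beta)=\langle g,\beta\rangle$ with $g\in\mathcal G\setminus\{0\}$. For any estimators $\hat\Phi_n$, the slopes $\beta$ under which $\hat\Phi_n-\Phi(\beta)=O_p(\delta_n)$ form a meagre subset of $\mathcal H_\theta$.*

The procedures in this theorem may use the law of the predictor. Part (ii) shows that the bound also applies to asymptotics with a fixed slope, as used by DT. It covers, for instance, the average of $\beta$ over any interval if $\mathcal G$ contains the indicators.

The second bound concerns tests whose level is guaranteed without a bound on $\|\beta\|_{(2)}$.

**Theorem 2.4.** *Let $(a,D)$ be admissible and let $0<\delta_n\to0$ arbitrarily slowly. There is a Gaussian model satisfying Theorem 2.2(i) with the following property. Let $\Delta>0$, and let $\chi_n$ be tests with*

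$$\limsup_{n\to\infty}\ \sup\{E_\beta\chi_n:\beta\in\mathcal H_2,\ \|\beta\|^2\le\Delta\}\le\alpha.$$

*Then $\limsup_nE_{\beta_n}\chi_n\le\alpha$ along $\beta_n=(\Delta+\delta_n)^{1/2}g$, for every $g\in\mathcal H_2$ with $\|g\|=1$.*

## 3 Attaining the bounds

### 3.1 The penalized estimator

Fix $\nu_0\in(0,1)$. For $\lfloor n\nu_0\rfloor\le N\le n$ let

$$\hat\beta_N=\operatorname*{arg\,min}_{\beta\in\mathcal H}\Big\{\frac1N\sum_{i=1}^N(Y_i-\langle X_i,\beta\rangle)^2+\lambda J(\beta)\Big\},\qquad\hat{\mathbb T}_n=\|\hat\beta_n\|^2.$$

In this section the true slope $\beta_n$ may depend on $n$. The following theorem is proved in Section A.4.

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold. Let $\theta=2$, or let $m\ge2$ and $\theta\in[1,2]$. If $\lambda\asymp n^{-1/\theta}$ and $\{\beta_n\}$ is bounded in $\mathcal H_\theta$, then*

$$\|\hat\beta_n-\beta_n\|=O_p(r_{n,\theta})\qquad\text{and}\qquad\hat{\mathbb T}_n-\|\beta_n\|^2=o_p(r_{n,\theta}).$$

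Theorems 2.3 and 3.1 match without any logarithmic gap. For every predictor covered by Theorem 3.1 and every $c>0$, rejecting when $\hat{\mathbb T}_n>\Delta+cr_{n,\theta}/2$ separates $H_0$ from $\|\beta\|^2\ge\Delta+cr_{n,\theta}$, uniformly on bounded subsets of $\mathcal H_\theta$. Every separation of smaller order fails for some predictor. The same rate is also optimal for estimating the whole slope in $L^2$.

### 3.2 Self-normalization

Let $\omega$ be a probability measure on $[\nu_0,1]$ with $\omega(\{1\})<1$, and let $\mathbb B$ be a standard Brownian motion. Define

$$\hat{\mathbb V}_n=\Big\{\int\nu^4\big(\|\hat\beta_{\lfloor n\nu\rfloor}\|^2-\|\hat\beta_n\|^2\big)^2\omega(d\nu)\Big\}^{1/2},\qquad\mathbb W=\frac{\mathbb B(1)}{\{\int(\nu\mathbb B(\nu)-\nu^2\mathbb B(1))^2\omega(d\nu)\}^{1/2}}.$$

For $\alpha\in(0,1/2)$, let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\mathbb W$. The test of DT rejects $H_0$ if

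$$\hat{\mathbb T}_n>\Delta+Q_{1-\alpha}\hat{\mathbb V}_n.\tag{3.1}$$

**Remark 3.1.** DT obtain the level of (3.1) at the boundary of $H_0$ under the condition $\sigma_d^2>0$. Here $\sigma_d^2=\lim_{\lambda\downarrow0}\iint C_{U,\lambda}(s,t)\beta_0(s)\beta_0(t)\,ds\,dt$, with

$$C_{U,\lambda}(s,t)=\lambda^{(2a+1)/D}\sum_{\ell\in\mathbb Z}\operatorname{cov}\{\varepsilon_0\,\tau X_0(s),\varepsilon_\ell\,\tau X_\ell(t)\},\qquad\tau x=\sum_k\frac{\langle x,\varphi_k\rangle}{1+\lambda\rho_k}\varphi_k.$$

This condition is never satisfied. The variance of $\tau X_0(s)$ is $\sum_k\varphi_k^2(s)(1+\lambda\rho_k)^{-2}\le C\lambda^{-(2a+1)/(2D)}$. The errors are independent of the predictors and have summable autocovariances (Lemma B.2). Hence $\|C_{U,\lambda}\|_\infty\le C\lambda^{(2a+1)/(2D)}\to0$.

The test is nevertheless valid for a suitable range of $\lambda$, as we prove in Section A.5.

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold, that the spectral density of the errors is everywhere positive, and that*

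$$n\lambda^2\to0,\qquad n\lambda^{(2a+1)/D}\to\infty.\tag{3.2}$$

*If $\{\beta_n\}$ is bounded in $\mathcal H_2$ and $\liminf\|\beta_n\|>0$, then*

$$\frac{\hat{\mathbb T}_n-\|\beta_n\|^2}{\hat{\mathbb V}_n}\overset{d}{\longrightarrow}\mathbb W.$$

*The numerator and the denominator are both $O_p\{n^{-1/2}V(\tau\beta_n)^{1/2}\}$.*

Since $2a+1<2D$, the choice $\lambda=n^{-1/2}/\log n$ satisfies (3.2) whatever $a$ and $D$ are. For a given predictor, the difficulty of (1.2) is measured by

$$s_n(\beta)=\Big\{\sum_k\frac{\langle\beta,\varphi_k\rangle^2}{n+\rho_k^2}\Big\}^{1/2}.$$

This is a modulus of continuity of the functional $\langle\beta,\cdot\rangle$ in the sense of Donoho and Liu (1991). We call a sequence of tests *valid* if its asymptotic level is at most $\alpha$, uniformly on each $\mathcal H_2$-bounded subset of the null hypothesis. The following theorem is proved in Section A.6.

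**Theorem 3.3.** *Suppose that Assumptions 1–4 hold, and let $\{\beta_n\}$ be bounded in $\mathcal H_2$ with $\|\beta_n\|^2>\Delta>0$. Put $t_n=(\|\beta_n\|^2-\Delta)/s_n(\beta_n)$.*

*(i) If the errors have a positive spectral density and (3.2) holds, then the test (3.1) is valid. Its power at $\beta_n$ tends to one if $\sqrt n\,\lambda\,t_n\to\infty$.*

*(ii) If the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and $t_n\to0$, then no valid sequence of tests has asymptotic power above $\alpha$ at $\beta_n$.*

The gap between the two parts is the factor $1/(\sqrt n\lambda)$, which may diverge as slowly as we wish.

## 4 Examples

We use the $L^2$-orthonormal eigenbasis $\{e_k\}$ of the penalty. It satisfies

$$J(\beta,\beta')=\sum_k\mu_k\langle\beta,e_k\rangle\langle\beta',e_k\rangle,\qquad\sup_k\|e_k\|_\infty<\infty.\tag{4.1}$$

Here $\mu_k$ is non-decreasing, $\mu_1=\dots=\mu_m=0$, and $\mu_k\asymp k^{2m}$ for $k>m$. The span of the $e_k$ is dense in $\mathcal H$. These facts are Proposition 2.2 of Shang and Cheng (2013) with constant weights. Below, $G_1,G_2,\dots$ are independent standard normal variables.

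**Example 4.1** (A commuting predictor)**.** Let $(a,D)$ be admissible and $X=\sum_kk^{m-D}G_ke_k$. Assumption 2 holds with $\varphi_k=k^{D-m}e_k$, and

$$ns_n^2(\beta)\le\sum_kk^{2D-2m}\langle\beta,e_k\rangle^2\le C\|\beta\|^2_{(2)}.$$

Thus $s_n(\beta)\asymp n^{-1/2}$ for all non-zero $\beta\in\mathcal H_2$. The orders of $\gamma_k$ and $\rho_k$, and the bound on $\|\varphi_k\|_\infty$, are the same as in Theorem 2.2. These quantities therefore cannot distinguish the best case from the worst.

**Example 4.2** (Brownian motion)**.** Here Assumption 2 holds with $a=1$ and $D=m+1$ (Shang and Cheng, 2015, Section 2.2), and $V(\beta)=\int_0^1(\int_t^1\beta)^2dt$. The rate $n^{-1/2}$ fails even for a non-zero constant slope.

Let $h(t)=h_0(t/b)$, where $h_0\ge0$ is smooth, non-zero and compactly supported in $(0,1)$, and $0<b\le1$. Then $V(h)\le Cb^3$. Integration by parts gives $|J(h,\beta)|\le\|h^{(2m+1)}\|V(\beta)^{1/2}$, so that

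$$\sum_k\rho_k^2V(h,\varphi_k)^2=\sum_kJ(h,\varphi_k)^2\le Cb^{-4m-1}.$$

If $\beta_0(0)\ne0$, then $|\langle\beta_0,h\rangle|\ge cb$ for small $b$. With $b=n^{-1/(4m+4)}$, the Cauchy–Schwarz inequality yields

$$s_n(\beta_0)\ge cb\,(nb^3+b^{-4m-1})^{-1/2}\ge c\,n^{-1/2+1/(8m+8)}.$$

**Example 4.3** (The condition $n\lambda^2\to0$ cannot be dropped)**.** Let $(a,D)$ be admissible, and consider the Gaussian model with

$$X=G_1(e_1+2e_{m+1})+\sum_{k=2}^{m+1}G_ke_k+\sum_{k>m+1}k^{m-D}G_ke_k.$$

Assumptions 1 and 2 hold with $\varphi_k=e_k$ for $k\le m$, $\varphi_{m+1}=e_{m+1}-2e_1$, and $\varphi_k=k^{D-m}e_k$ otherwise. Take $\beta_0=e_1+e_{m+1}$ and $\Delta=2$, so that $H_0$ is true. Then $\tau\beta_0=\varphi_1-\varphi_{m+1}/(1+\lambda\mu_{m+1})$, and $J(\beta_0,\tau\beta_0)\to-\mu_{m+1}$ as $\lambda\to0$.

If $\lambda\to0$ and $n\lambda^2\to\infty$, Lemmas A.1 and B.2 give

$$\hat{\mathbb T}_n-\Delta=2\mu_{m+1}\lambda+o_p(\lambda),\qquad\hat{\mathbb V}_n=o_p(\lambda).$$

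The test (3.1) therefore rejects with probability tending to one. This happens for $\lambda=n^{-1/2}\log n$, which satisfies the rate conditions A4 of DT.

## References

Butucea, C. and Méziani, K. (2011). Quadratic functional estimation in inverse problems. *Stat. Methodol.*, **8**, 31–41.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Stat.*, **34**, 2159–2179.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.*, **107**, 1201–1216.

Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in functional time series via self-normalization. *J. R. Stat. Soc. B*, **82**, 629–660.

Dette, H. and Tang, J. (2024). An RKHS approach for pivotal inference in functional linear regression. *Statist. Sinica*, **34**, 1521–1543. arXiv:2202.08051.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Stat.*, **19**, 668–701.

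Fillmore, P. A. and Williams, J. P. (1971). On operator ranges. *Adv. Math.*, **7**, 254–281.

Gupta, N., Sivananthan, S. and Sriperumbudur, B. K. (2024). Optimal rates for functional linear regression with general regularization. arXiv:2406.10005.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete*, **26**, 157–170.

Hörmann, S. and Kokoszka, P. (2010). Weakly dependent functional data. *Ann. Stat.*, **38**, 1845–1884.

Hsing, T. and Eubank, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Wiley.

Johannes, J. and Schenk, R. (2009). On rate optimal local estimation in functional linear model. arXiv:0902.0645.

Klee, V. (1958). On the Borelian and projective types of linear subspaces. *Math. Scand.*, **6**, 189–199.

Kroll, M. (2019). Rate optimal estimation of quadratic functionals in inverse problems with partially unknown operator and application to testing problems. *ESAIM Probab. Stat.*, **23**, 524–551.

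Kutta, T., Dierickx, G. and Dette, H. (2022). Statistical inference for the slope parameter in functional linear regression. *Electron. J. Stat.*, **16**, 5980–6042.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.*, **2**, 620–628.

Olevskii, A. M. (1975). *Fourier Series with Respect to General Orthogonal Systems*. Springer.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*. Springer.

Scheipl, F. and Greven, S. (2016). Identifiability in penalized function-on-function regression models. *Electron. J. Stat.*, **10**, 495–526.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Stat.*, **41**, 2608–2638.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Stat.*, **43**, 1742–1773.

*Spectral regularization in multiple functional linear regression* (2026). Preprint, arXiv:2612.20763.

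Yuan, M. and Cai, T. T. (2010). A reproducing kernel Hilbert space approach to functional linear regression. *Ann. Stat.*, **38**, 3412–3444.

## A Theoretical details of main results

### A.1 Proof of Theorem 2.1

Let $k\ge m$. The span of $\varphi_1,\dots,\varphi_{2k}$ contains some $\beta\ne0$ that is $L^2$-orthogonal to $e_1,\dots,e_k$ and to the first $k-1$ eigenfunctions of $\Gamma$. For this $\beta$,

$$\mu_{k+1}\|\beta\|^2\le J(\beta)\le Ck^{2D}V(\beta)\le Ck^{2D}\gamma_k\|\beta\|^2.$$

Hence $\gamma_k\ge ck^{2m-2D}$. Since $\sum_k\gamma_k<\infty$, we obtain $D>m+1/2$.

Next, the span of $e_{m+1},\dots,e_{m+2k}$ contains $J$-orthonormal functions $g_1,\dots,g_k$ that are $V$-orthogonal to $\varphi_1,\dots,\varphi_k$. Their coefficient sequences in the system $\{\rho_j^{-1/2}\varphi_j\}_{j>k}$ are orthonormal. Bessel's inequality gives $\sum_ig_i^2(t)\le\sum_{j>k}\varphi_j^2(t)/\rho_j$ for every $t$. After integration,

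$$\frac{k}{\mu_{m+2k}}\le\sum_{i=1}^k\|g_i\|^2\le Ck^{2a+1-2D}.$$

Letting $k\to\infty$ shows that $a\ge D-m$. ∎

### A.2 Proof of Theorem 2.2

Put $q=2^{a+1/2-D}$ and $p=(1-q^2)^{1/2}$. By (2.1),

$$q<1\qquad\text{and}\qquad2^mq\ge\sqrt2.\tag{A.1}$$

Write $\mathcal G=\bigcup_j\mathcal G_j$ with increasing compact sets $\mathcal G_j$. Choose integers $L_1<L_2<\cdots$ recursively such that $2^{L_1}>m$ and, with $b_j=(2^mq)^{-L_j}\le1$,

$$\sup_{g\in\mathcal G_j}\sum_{k\ge2^{L_j}}\langle g,e_k\rangle^2\le16^{-2j},\qquad\sup_{l\ge L_{j+1}}\eta_l\le8^{-j}b_j.\tag{A.2}$$

For $k>m$ let $f_k=\mu_k^{-1/2}e_k$. These functions are $J$-orthonormal, and $\|f_k\|_\infty\le Ck^{-m}$. For a finite sum $v=\sum_kc_kf_k$ put $v^*=\sum_kc_k\mu_k^{1/2}e_k$. Then $\langle v^*,\beta\rangle=J(v,\beta)$ for all $\beta\in\mathcal H$.

**Step 1: chains of rotations.** The $j$-th chain is the finite set of indices

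$$k(j,l)=2^l+(j\bmod2),\qquad L_j\le l<L_{j+2}.$$

Different chains are disjoint. The first index $\kappa_j=k(j,L_j)$ satisfies $\kappa_j\ge2^j\ge2j$.

Fix $j$, write $F_l=f_{k(j,l)}$, and set $w_{L_j}=F_{L_j}$. For $L_j\le l\le L_{j+2}-2$ define

$$v_{k(j,l)}=p\,w_l-qF_{l+1},\qquad w_{l+1}=q\,w_l+pF_{l+1}.$$

At the last level $l=L_{j+2}-1$ put $v_{k(j,l)}=w_l$. Each step rotates a $J$-orthonormal pair. The $v_{k(j,l)}$ therefore form a $J$-orthonormal basis of the span of the $F_l$. For indices $k>m$ outside all chains put $v_k=f_k$.

The recursion gives $w_l=q^{l-L_j}F_{L_j}+p\sum_{L_j<i\le l}q^{l-i}F_i$. So the coefficient of $F_i$ in $v_{k(j,l)}$ vanishes for $i>l+1$, and otherwise has modulus at most $\min(1,q^{l-i})$. The coefficient of $F_{L_j}$ is at least $pq^{l-L_j}$. Summing geometric series with the help of (A.1), we find

$$\|v_{k(j,l)}\|_\infty\le Cb_jq^l,\qquad\langle v_{k(j,l)},e_{\kappa_j}\rangle\ge cb_jq^l,\qquad\|v_k^*\|_\infty\le Ck^m.\tag{A.3}$$

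The constants depend only on $m$, $a$ and $D$.

**Step 2: restoring the sup-norm bound.** Let $l\ge L_1$ and $M=2^{l-1}$. Let $(H_{ii'})_{0\le i,i'<M}$ be the orthogonal matrix whose columns are the discrete Haar vectors. Its column $i'=0$ is constant and equal to $M^{-1/2}$. The other non-zero entries of any row have the moduli $2^{-1/2},2^{-1},\dots,M^{-1/2}$, each occurring once. Hence $\sum_{i'\ge1}|H_{ii'}|<3$.

For $r\in\{0,1\}$ and $0\le i<M$ define

$$\psi_{2^l+r+2i}=\sum_{i'=0}^{M-1}H_{ii'}\,v_{2^l+r+2i'}.$$

Only the term with $i'=0$ can belong to a chain. By (A.3) and (2.1), for $2^l\le k<2^{l+1}$,

$$\|\psi_k\|_\infty\le C(2^{-l/2}q^l+2^{-ml})\le Ck^{a-D},\qquad\|\psi_k^*\|_\infty\le Ck^m.\tag{A.4}$$

Put $\psi_k=f_k$ for $m<k<2^{L_1}$, and $\psi_k=\psi_k^*=e_k$ for $k\le m$. The bounds $Ck^{a-D}$ and $Ck^m$ then hold for all $k$, and

$$\langle\psi_k^*,\psi_{k'}\rangle=\delta_{kk'},\qquad J(\psi_k,\psi_{k'})=\delta_{kk'}\mathbb 1\{k>m\}.$$

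Both steps act invertibly on disjoint finite sets of indices. Thus $\{\psi_k\}$, $\{\psi_k^*\}$ and $\{e_k\}$ have the same linear span.

**Step 3: the predictor.** For $i<k$ and $k>m$ let

$$S_{ik}\beta=\langle\beta,e_k\rangle e_i-\frac{\mu_i}{\mu_k}\langle\beta,e_i\rangle e_k.$$

By (4.1), $J(S_{ik}\beta,\beta')=-J(\beta,S_{ik}\beta')$. The operator $S_{ik}$ is a contraction on $L^2$. It is also a contraction on $\mathcal H$ with the norm $(\|\cdot\|^2+J)^{1/2}$, because $\mu_i\le\mu_k$ and $(1+\mu_k)\mu_i^2/\mu_k^2\le1+\mu_i$. Define

$$S=\sum_{j\ge1}4^{-j}\sum_{i=1}^j(j+1)^{-i}S_{i\kappa_j},\qquad U=\exp(S).$$

On both spaces $S$ has norm at most $1/3$. By (4.1) it has a continuous kernel. Hence $U$, $U^{-1}$ and their $L^2$-adjoints, which we mark by $\top$, are also bounded on $C([0,1])$. The derivative of $t\mapsto J(e^{tS}\beta,e^{tS}\beta')$ vanishes, so $U$ preserves $J$. We set

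$$X=\sum_kk^{-D}G_k\,z_k,\qquad z_k=(U^{-1})^\top\psi_k^*,\qquad\varphi_k=k^DU\psi_k.$$

We now verify (i). Since $\|z_k\|_\infty\le Ck^m$ and $D>m+1/2$, the covariance kernel $\sum_kk^{-2D}z_k(s)z_k(t)$ converges uniformly. The $z_k$ are total in $L^2$, so $\Gamma$ is injective. This is Assumption 1.

We have $\langle X,\varphi_k\rangle=G_k$, so the $\varphi_k$ are $V$-orthonormal. They are $J$-orthogonal with $\rho_k=k^{2D}\mathbb 1\{k>m\}$, and $\|\varphi_k\|_\infty\le Ck^a$ by (A.4). Their span is dense in $\mathcal H$, because $U$ is an automorphism of $\mathcal H$. They therefore form a complete orthogonal system for $V+J$. By density, $J(\beta,\varphi_k)=\rho_kV(\beta,\varphi_k)$ for all $\beta\in\mathcal H$, so the expansion coefficients of $\beta$ are $V(\beta,\varphi_k)$. This is Assumption 2.

Finally, the optimality of the principal component projection gives

$$k\gamma_{2k}\le\sum_{i>k}\gamma_i\le\sum_{i>k}i^{-2D}\|z_i\|^2\le Ck^{2m-2D+1}.$$

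Together with Theorem 2.1, this shows that $\gamma_k\asymp k^{2m-2D}$.

**Step 4: proof of (ii).** Put $h_l=0$ for $l<L_2$. For $l\ge L_2$, let $j$ be determined by $L_{j+1}\le l<L_{j+2}$, and put

$$v=v_{k(j,l)},\qquad h_l=2^{Dl}Uv.$$

By Step 2, $v=\sum_{2^l\le k<2^{l+1}}c_k\psi_k$ with $\sum c_k^2=1$. Thus $h_l$ lies in the required span, and $V(h_l)=\sum c_k^2(2^l/k)^{2D}\le1$.

Write $U=I+TS$ with $T=\sum_{i\ge0}S^i/(i+1)!$. As $\|T-I\|<1$, the operator $T$ is invertible on $L^2$. Fix $g\in\mathcal G\setminus\{0\}$ and put $\tilde g=T^\top g\ne0$. Then

$$\langle g,Uv\rangle=\langle g,v\rangle+\langle\tilde g,Sv\rangle.\tag{A.5}$$

The function $v$ involves only those $e_k$ whose index lies in the $j$-th chain. By (A.2), $|\langle g,v\rangle|\le16^{-j}\|v\|$ as soon as $g\in\mathcal G_j$. Moreover, $\langle v,e_{\kappa_{j'}}\rangle=0$ for $j'\ne j$, and $\langle v,e_i\rangle=0$ for $i<2j$. With $x_j=\sum_{i\le j}(j+1)^{-i}e_i$, the definition of $S$ therefore gives

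$$\big\|Sv-4^{-j}\langle v,e_{\kappa_j}\rangle x_j\big\|\le\sum_{j'\ge2j}4^{-j'}\|v\|\le2\cdot16^{-j}\|v\|.$$

Let $i_0$ be the first index with $\langle\tilde g,e_{i_0}\rangle\ne0$. Then $(j+1)^{i_0}\langle\tilde g,x_j\rangle\to\langle\tilde g,e_{i_0}\rangle$ as $j\to\infty$. We insert these estimates and (A.3) into (A.5). With constants depending on $g$, we get for all large $j$

$$|\langle g,Uv\rangle|\ge b_jq^l\big\{c\,4^{-j}(j+1)^{-i_0}-C\,16^{-j}\big\}\ge8^{-j}b_jq^l\ge\eta_lq^l.$$

The last step uses (A.2). Since $2^{Dl}q^l=2^{(a+1/2)l}$, this is (2.2). ∎

### A.3 Proofs of Theorems 2.3 and 2.4

Suppose that the errors are i.i.d. $N(0,\sigma^2)$ and independent of the stationary predictors. The Kullback–Leibler divergence between $P^n_{\beta+y}$ and $P^n_\beta$ is then $nV(y)/(2\sigma^2)$. By Pinsker's inequality,

$$\|P^n_{\beta+y}-P^n_\beta\|_{\rm TV}\le\{nV(y)\}^{1/2}/(2\sigma).\tag{A.6}$$

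*Proof of Theorem 2.3.* Put $\epsilon_n=(\delta_n/r_{n,\theta})^{1/3}\to0$ and $l_n=\lfloor(\log_2n)/(2\theta D)\rfloor$. Then $4^{\theta Dl_n}\le n$ and $n^{-1/2}2^{(a+1/2)l_n}\asymp r_{n,\theta}$. Apply Theorem 2.2 with $\eta_l=\sup\{\epsilon_n:l_n\ge l\}$.

For $g\in\mathcal G\setminus\{0\}$ let $y_n=\pm\epsilon_nn^{-1/2}h_{l_n}$, with the sign chosen so that $\langle g,y_n\rangle\ge0$. For large $n$,

$$nV(y_n)\le\epsilon_n^2,\qquad\|y_n\|_{(\theta)}\le C\epsilon_n,\qquad\langle g,y_n\rangle\ge c\epsilon_n^2r_{n,\theta}=c\,\delta_n/\epsilon_n.\tag{A.7}$$

For (i), take $g=\beta_0$ and $\beta_n=\beta_0+y_n$. Then $\|\beta_n\|^2\ge\|\beta_0\|^2+2\langle\beta_0,y_n\rangle$, and (A.6) and (A.7) give the claim.

For (ii), the set in question is contained in the union over $M\in\mathbb N$ of

$$\mathcal A_M=\big\{\beta\in\mathcal H_\theta:\ P^n_\beta(|\hat\Phi_n-\Phi(\beta)|>M\delta_n)\le1/3\ \text{ for all }n\ge M\big\}.$$

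Each $\mathcal A_M$ is closed, by (A.6), the continuity of $\Phi$ and Fatou's lemma. Suppose that it has an interior point $\beta_0$, which we may take to be non-zero. Choose $y_n$ as above, with $g=\beta_0$ in the quadratic case. For large $n$ we have $\beta_0+y_n\in\mathcal A_M$ and $\Phi(\beta_0+y_n)-\Phi(\beta_0)>2M\delta_n$.

The event $\{|\hat\Phi_n-\Phi(\beta_0)|\le M\delta_n\}$ then has probability at least $2/3$ under $\beta_0$ and at most $1/3$ under $\beta_0+y_n$. This contradicts (A.6) and (A.7). Hence each $\mathcal A_M$ is nowhere dense. ∎

*Proof of Theorem 2.4.* Apply Theorem 2.2 with $\eta_l=\delta_l^{1/3}$, and let $y_n=\pm2^{-(a+1/2)n}h_n$. Then $\|y_n\|^2\le C_1$ for some constant $C_1$, and $nV(y_n)\to0$. With the appropriate sign, $\langle\beta_n,y_n\rangle\ge\sqrt\Delta\,\eta_n$ for large $n$.

The slope $\beta_n'=\beta_n-C_1^{-1}\sqrt\Delta\,\eta_ny_n$ lies in $\mathcal H_2$, and for large $n$

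$$\|\beta_n'\|^2\le\Delta+\delta_n-C_1^{-1}\Delta\,\delta_n^{2/3}\le\Delta.$$

By (A.6), $E_{\beta_n}\chi_n-E_{\beta'_n}\chi_n\to0$. ∎

### A.4 Proof of Theorem 3.1

We first collect some bounds that are also used in Section A.5. Write $\beta=\beta_n$ and $K=\lambda^{-1/(2D)}$. Maxima over $N$ refer to $\lfloor n\nu_0\rfloor\le N\le n$. The symbol $E_X$ denotes conditional expectation given all predictors.

Equip $\mathcal H$ with $\langle\cdot,\cdot\rangle_\lambda=V+\lambda J$. The operator $\tau$ of Remark 3.1 is the adjoint of the embedding $\iota:\mathcal H\to L^2$, that is, $\langle\tau x,y\rangle_\lambda=\langle x,y\rangle$. Their Hilbert–Schmidt norms satisfy

$$\|\tau\|_{\rm HS}^2=\|\iota\|_{\rm HS}^2=\sum_k\frac{\|\varphi_k\|^2}{1+\lambda\rho_k}\le CK^{2a+1}.\tag{A.8}$$

Let $Z_i=\tau X_i$. We have $\|Z_0\|_\lambda^2=\sum_k\langle X_0,\varphi_k\rangle^2/(1+\lambda\rho_k)$ and $\|Z_0\|^2=\sum_k\langle X_0,\tau e_k\rangle^2$. Minkowski's inequality, Assumption 3 and (A.8) give

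$$(E\|Z_0\|_\lambda^4)^{1/2}\le CK,\qquad(E\|Z_0\|^4)^{1/2}\le CK^{2a+1}.\tag{A.9}$$

Define operators on $\mathcal H$ by $\mathcal E_N=N^{-1}\sum_{i\le N}\{Z_i\otimes Z_i-E(Z_i\otimes Z_i)\}$ and by $\langle W\beta,y\rangle_\lambda=\lambda J(\beta,y)$. The normal equations read

$$(I+\mathcal E_N)(\hat\beta_N-\beta)=R_N,\qquad R_N=\frac1N\sum_{i\le N}\varepsilon_iZ_i-W\beta.\tag{A.10}$$

Since $x^2/(1+x)\le x^\theta$ for $x\ge0$ and $\theta\in[1,2]$, we have $\|W\beta\|_\lambda^2\le\lambda^\theta\|\beta\|^2_{(\theta)}$. By Lemma B.2 and (A.9),

$$\max_N\|R_N\|_\lambda^2=O_p(K/n+\lambda^\theta).\tag{A.11}$$

Apply Lemma B.1 to $F(x)=\tau x\otimes\tau x$ with the Hilbert–Schmidt norm. By (A.8) and (A.9) we may take $A_n=CK^{a+1}$ and $B_n=CK^2$. Hence, if $K^{a+3}=o(n)$, the event $\Omega_n=\{\max_N\|\mathcal E_N\|_{\rm HS}\le1/2\}$ has probability tending to one.

On $\Omega_n$ we have $N^{-1}\sum_{i\le N}\langle y,Z_i\rangle_\lambda^2\le\frac32\|y\|_\lambda^2$. So for every $y\in\mathcal H$ that depends only on the predictors, Lemma B.2 gives

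$$E_X\langle y,R_N\rangle_\lambda^2\le C\|y\|^2_\lambda(n^{-1}+\lambda^\theta)\qquad\text{on }\Omega_n.\tag{A.12}$$

Now let $\lambda\asymp n^{-1/\theta}$, so that $n\asymp K^{2\theta D}$. We check that $a+3<2\theta D$, using Theorem 2.1. If $\theta=2$, then $4D>4a+2>a+3$. If $m\ge2$, then $2D>a+m+1\ge a+3$.

Apply (A.12) with $y=(I+\mathcal E_n)^{-1}\tau e_k$ and sum over $k$. By (A.8) and (A.10), on $\Omega_n$,

$$E_X\|\hat\beta_n-\beta\|^2\le CK^{2a+1}/n\le Cr_{n,\theta}^2.$$

This proves the first assertion.

By (A.10) and (A.11), $V(\hat\beta_n-\beta)=O_p(K/n)=o_p(r_{n,\theta}^2)$. Let $\Pi_M$ be the projection onto the first $M$ eigenfunctions of $\Gamma$. Then

$$|\langle\beta,\hat\beta_n-\beta\rangle|\le\gamma_M^{-1/2}\|\beta\|\,V(\hat\beta_n-\beta)^{1/2}+\|\beta-\Pi_M\beta\|\,\|\hat\beta_n-\beta\|.$$

The operator $\Gamma$ is injective and $\{\beta_n\}$ is relatively compact in $L^2$. Hence $\sup_n\|\beta_n-\Pi_M\beta_n\|\to0$ as $M\to\infty$, and the left-hand side is $o_p(r_{n,\theta})$. The second assertion follows from

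$$\|\hat\beta_N\|^2-\|\beta\|^2=2\langle\beta,\hat\beta_N-\beta\rangle+\|\hat\beta_N-\beta\|^2\tag{A.13}$$

with $N=n$, since $r_{n,\theta}\to0$. ∎

### A.5 Proof of Theorem 3.2

The map $\beta\mapsto\sum_k\langle\beta,\varphi_k\rangle^2(1+\rho_k)^{-2}$ is continuous on $L^2$ and vanishes only at zero. Let $\{\beta_n\}$ be bounded in $\mathcal H_2$ with $\liminf\|\beta_n\|>0$. By compactness, for $\lambda\le1$ and large $n$,

$$V(\tau\beta_n)\ge c,\qquad s_n(\beta_n)\ge cn^{-1/2}.\tag{A.14}$$

Let $\bar\omega$ be the sum of $\omega$ and the unit mass at $1$.

**Lemma A.1.** *Suppose that Assumptions 1–4 hold, $\lambda\to0$ and $n\lambda^{(2a+1)/D}\to\infty$. Let $\beta=\beta_n$ be bounded in $\mathcal H_2$. Then*

$$\max_N\|\hat\beta_N-\beta\|^2=o_p(n^{-1/2}+\lambda).$$

*If also $\liminf\|\beta_n\|>0$, then, with $u=\tau\beta$ and $N=\lfloor n\nu\rfloor$,*

$$\|\hat\beta_N\|^2-\|\beta\|^2=\frac2N\sum_{i\le N}\varepsilon_i\langle X_i,u\rangle-2\lambda J(\beta,u)+\varrho_n(\nu),$$

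*where $\|\varrho_n\|_{L^2(\bar\omega)}=o_p\{V(u)^{1/2}(n^{-1/2}+\lambda)\}$.*

*Proof.* The condition on $\lambda$ means that $K^{4a+2}=o(n)$. By Theorem 2.1 we have $a>1/2$. Thus the exponents $a+3$, $a+7/2$ and $2a+5/2$ are all smaller than $4a+2$. In particular, $P(\Omega_n)\to1$.

Apply Lemma B.1 to $F(x)=K^{-a}\,\iota\,(\tau x\otimes\tau x)$. By (A.8) and (A.9) we may take $A_n=CK^{a+3/2}$ and $B_n=CK^2$. This gives $\max_N\|\iota\mathcal E_N\|_{\rm HS}=o_p(K^a)$. Lemma B.2, applied in $L^2$, together with (A.8) and (A.9), gives

$$\max_N\|R_N\|^2=O_p\{K^{2a+1}(n^{-1}+\lambda^2)\}.$$

On $\Omega_n$ we have $\hat\beta_N-\beta=R_N-\mathcal E_N(I+\mathcal E_N)^{-1}R_N$. Using (A.11) for the second term, we obtain

$$\max_N\|\hat\beta_N-\beta\|^2=O_p\{K^{2a+1}(n^{-1}+\lambda^2)\}.$$

The first claim follows, because $K^{2a+1}n^{-1/2}\to0$ and $K^{2a+1}\lambda=K^{2a+1-2D}\to0$.

For the second claim put $\bar u=u/V(u)^{1/2}$. By (A.8) and (A.14), $\|\bar u\|\le CK^{2a+1}$. Apply Lemma B.1 to $F(x)=\langle x,\bar u\rangle\tau x$, with $A_n=CK^{2a+3/2}$ and $B_n=CK$. It yields $\max_N\|\mathcal E_N\bar u\|_\lambda=o_p(1)$. By (A.10),

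$$\langle\beta,\hat\beta_N-\beta\rangle=\langle u,R_N\rangle_\lambda-\langle(I+\mathcal E_N)^{-1}\mathcal E_Nu,R_N\rangle_\lambda.$$

The first term equals $N^{-1}\sum_{i\le N}\varepsilon_i\langle X_i,u\rangle-\lambda J(\beta,u)$. By (A.12), the conditional second moment of the second term is $o_p\{V(u)(n^{-1}+\lambda^2)\}$, uniformly in $N$. We integrate this bound with respect to $\bar\omega$ and apply Markov's inequality conditionally on the predictors. The claim now follows from (A.13), (A.14) and the first part. ∎

We turn to the theorem. By the Cauchy–Schwarz inequality and (3.2),

$$\lambda|J(\beta,u)|\le\lambda\|\beta\|_{(2)}V(u)^{1/2}=o\{n^{-1/2}V(u)^{1/2}\}.$$

Moreover, $\|\bar u\|\le CK^{2a+1}=o(\sqrt n)$, so Lemma B.3 applies. With the numbers $\sigma_n\asymp1$ from that lemma, Lemma A.1 gives

$$\frac{\sqrt n\,\nu^2}{2\sigma_nV(u)^{1/2}}\big(\|\hat\beta_{\lfloor n\nu\rfloor}\|^2-\|\beta\|^2\big)\overset{d}{\longrightarrow}\nu\mathbb B(\nu)\qquad\text{in }L^2(\bar\omega).$$

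The maps $f\mapsto f(1)$ and $f\mapsto\{\int(f(\nu)-\nu^2f(1))^2\omega(d\nu)\}^{1/2}$ are continuous on $L^2(\bar\omega)$. The second is almost surely positive at the limit process, because $\omega(\{1\})<1$. The continuous mapping theorem completes the proof. ∎

### A.6 Proof of Theorem 3.3

(i) Consider a sequence of null slopes that is bounded in $\mathcal H_2$. Passing to a subsequence, we may assume that their $L^2$-norms converge. If the limit is zero, then $\hat{\mathbb T}_n=o_p(1)$ by Lemma A.1. Since $Q_{1-\alpha}>0$, the rejection probability tends to zero.

Otherwise, Theorem 3.2 bounds the limiting rejection probability by $P(\mathbb W\ge Q_{1-\alpha})=\alpha$. Here we use that $\mathbb W$ has a continuous law, its numerator being independent of its denominator. This proves validity.

If $n\lambda^2\le1$, then $n(1+\lambda\rho_k)^2\ge n\lambda^2(n+\rho_k^2)$. Therefore

$$n^{-1/2}V(\tau\beta_n)^{1/2}\le s_n(\beta_n)/(\sqrt n\lambda).$$

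If $\sqrt n\lambda t_n\to\infty$, Theorem 3.2 shows that $\hat{\mathbb T}_n-\|\beta_n\|^2$ and $\hat{\mathbb V}_n$ are both $o_p(\|\beta_n\|^2-\Delta)$. The power thus tends to one.

(ii) Write $s_n=s_n(\beta_n)$ and define

$$y_n=s_n^{-1}\sum_k\frac{\langle\beta_n,\varphi_k\rangle}{n+\rho_k^2}\,\varphi_k.$$

Then $\langle\beta_n,y_n\rangle=s_n$ and $\sum_k(n+\rho_k^2)V(y_n,\varphi_k)^2=1$. In particular, $nV(y_n)\le1$ and $\|y_n\|_{(2)}^2\le2$. By the Cauchy–Schwarz inequality,

$$\|y_n\|^2\le\sum_k\frac{\|\varphi_k\|^2}{n+\rho_k^2}\le Cr_n^2=o(n^{-1/2}),$$

which is $o(s_n)$ by (A.14). For large $n$ it follows that $\|\beta_n-t_ny_n\|^2\le\|\beta_n\|^2-t_ns_n=\Delta$. These null slopes are bounded in $\mathcal H_2$. By (A.6), the total variation distance between their laws and $P^n_{\beta_n}$ is at most $t_n/(2\sigma)\to0$. ∎

## B Auxiliary lemmas

Assumption 4 is in force throughout this section.

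**Lemma B.1.** *Let $F=F_n$ be a measurable map from $L^2$ into a separable Hilbert space with norm $|\cdot|$. Suppose that*

$$E|F(X_0)-F(X_{0,\ell})|\le A_n\vartheta_\ell\quad\text{for all }\ell,\qquad E|F(X_0)|^2\le B_n,$$

*where $A_n\to\infty$, $B_n\ge1$ and $A_nB_n=o(n)$. Then*

$$E\max_{N\le n}\Big|\frac1n\sum_{i\le N}\{F(X_i)-EF(X_i)\}\Big|\to0.$$

*Proof.* Let $\ell$ minimize $\vartheta_\ell$ over the integers in $[A_n,2A_n]$. Then $A_n\vartheta_\ell\le2\sum_{i\ge A_n}\vartheta_i\to0$. Replacing every $X_i$ by $X_{i,\ell}$ therefore changes the expectation by $o(1)$.

The new sum splits into $\ell$ sums, each with at most $\lceil n/\ell\rceil$ i.i.d. centred terms. By Doob's inequality, its contribution is at most $2n^{-1}\ell(\lceil n/\ell\rceil B_n)^{1/2}\le C(A_nB_n/n)^{1/2}\to0$. ∎

The next two lemmas use the martingale decomposition of Hannan (1973). Let $\mathcal F_t=\sigma(\xi_i':i\le t)$, and define

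$$\mathcal P_t=E(\cdot\mid\mathcal F_t)-E(\cdot\mid\mathcal F_{t-1}),\qquad\pi_r=\{E(\mathcal P_0\varepsilon_r)^2\}^{1/2}.$$

**Lemma B.2.** *The $\pi_r$ and the autocovariances of the errors are absolutely summable. If $y_1,\dots,y_n$ take values in a separable Hilbert space and depend only on the predictors, then*

$$E_X\max_{N\le n}\Big|\sum_{i\le N}\varepsilon_iy_i\Big|^2\le C\sum_{i\le n}|y_i|^2.$$

*Proof.* For $r\ge1$, the variable $\varepsilon_{r,r}$ is centred and independent of $\mathcal F_0$. Hence $E(\varepsilon_r\mid\mathcal F_0)$ has $L^2(P)$-norm at most $\vartheta_r$. This gives $\pi_r\le\vartheta_r$ and $|E\varepsilon_0\varepsilon_r|\le C\vartheta_r$. It also gives $\varepsilon_i=\sum_{r\ge0}\mathcal P_{i-r}\varepsilon_i$.

For fixed $r$, and given the predictors, $\sum_{i\le N}y_i\mathcal P_{i-r}\varepsilon_i$ is a martingale in $N$. The inequalities of Doob and Minkowski yield the claim with $C=4(\sum_r\pi_r)^2$. ∎

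**Lemma B.3.** *Suppose that Assumption 3 holds and that the errors have a positive spectral density. Let $\bar u=\bar u_n\in\mathcal H$ satisfy $V(\bar u)=1$ and $\|\bar u\|=O(\sqrt n)$. Then there are numbers $\sigma_n\asymp1$ such that*

$$\frac1{\sigma_n\sqrt n}\sum_{i\le n\nu}\varepsilon_i\langle X_i,\bar u\rangle\overset{d}{\longrightarrow}\mathbb B(\nu)\qquad\text{in }L^2(\bar\omega).$$

*Proof.* Put $\zeta_i=\langle X_i,\bar u\rangle$, so that $E\zeta_i^2=1$ and $E\zeta_i^4\le c_0$. Define

$$d_t=\sum_{r\ge0}\zeta_{t+r}\mathcal P_t\varepsilon_{t+r},\qquad\sigma_n^2=Ed_0^2.$$

For each $n$, the $d_t$ are stationary martingale differences for the filtration generated by $\mathcal F_t$ and all predictors. For fixed $r$, the variables $\zeta_{t+r}\mathcal P_t\varepsilon_{t+r}$ are orthogonal with norm $\pi_r$. The sums $\sum_{i\le N}\varepsilon_i\zeta_i$ and $\sum_{t\le N}d_t$ differ in at most $2\min(r,n)$ of them. By dominated convergence,

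$$\max_{N\le n}\Big\{E\Big(\sum_{i\le N}(\varepsilon_i\zeta_i-d_i)\Big)^2\Big\}^{1/2}\le\sum_r\pi_r\{2\min(r,n)\}^{1/2}=o(\sqrt n).\tag{B.1}$$

The spectral density is continuous and positive. Conditioning on the predictors therefore gives $E(\sum_{i\le n}\varepsilon_i\zeta_i)^2\asymp n$. By (B.1), $\sigma_n\asymp1$, and it suffices to prove the convergence with $d_i$ in place of $\varepsilon_i\zeta_i$.

By McLeish (1974, Theorem 3.2), the normalized martingale converges weakly to $\mathbb B$ in the Skorohod space if

$$n^{-1}E\max_{t\le n}d_t^2\to0\qquad\text{and}\qquad n^{-1}\sum_{t\le n\nu}(d_t^2-\sigma_n^2)=o_p(1)\quad\text{for each }\nu.$$

As the limit is continuous, this implies convergence in $L^2(\bar\omega)$.

For fixed $r$, the variables $(\zeta_r\mathcal P_0\varepsilon_r)^2$ are uniformly integrable in $n$, by independence and the bound on $E\zeta_r^4$. The series defining $d_0$ converges in $L^2(P)$ uniformly in $n$. Thus $d_0^2$ is uniformly integrable, which gives the first condition.

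For the second condition, fix $\epsilon>0$ and approximate $d_t$ in three stages. First, truncate the series at a fixed large $r$. Second, replace each remaining $\mathcal P_t\varepsilon_{t+r}$ by a bounded function of finitely many of $\xi'_t,\xi'_{t-1},\dots$ that is close to it in $L^2(P)$. Third, replace $\zeta_{t+r}$ by $\langle X_{t+r,\ell},\bar u\rangle$, where $\ell\in[\sqrt n,2\sqrt n]$ is chosen as in Lemma B.1 so that $\sqrt n\,\vartheta_\ell\to0$.

This produces a stationary $O(\sqrt n)$-dependent sequence $\tilde d_t$ with fourth moments bounded in $n$ and with $\limsup_nE(d_0-\tilde d_0)^2\le\epsilon^2$. By Chebyshev's inequality, $n^{-1}\sum_{t\le n\nu}(\tilde d_t^2-E\tilde d_0^2)=o_p(1)$. For $\epsilon\le1$ we also have $\limsup_nE|d_0^2-\tilde d_0^2|\le C\epsilon$. Letting $\epsilon\to0$ gives the second condition. ∎
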